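# Transposition Tables Can Hijack PUCT Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether PUCT, the search rule of AlphaGo Zero, still converges to optimal play when a transposition table merges all occurrences of a position. It does not. For every exploration constant we construct a finite acyclic game with chance moves on which, with probability arbitrarily close to one, the search settles on a move that loses almost the whole payoff range. The priors are uniform, the position evaluator may be exact, and the failure survives perturbation of all payoffs and chance probabilities. The proof shows that the search carries out a reward-manipulation attack on itself.

## 1 Introduction

A planning algorithm should find an optimal move if it is given unlimited time. Monte Carlo search with the PUCT rule [10, 13] has this property on every finite tree. Most games are not trees, however, because different move sequences can reach the same position. The simplest way to exploit this is a *transposition table*, which stores one set of move statistics per position and leaves the rest of the algorithm unchanged.

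Sharing statistics in this way goes back to the original UCT algorithm [8], and convergence has been asserted for its logarithmic bonus [5, 8]. The proof in [8] is incomplete. Shah, Xie and Xu [12] repaired the theory on trees with a polynomial bonus, and noted its resemblance to that of AlphaGo Zero. To our knowledge, neither a convergence proof nor a counterexample was available for PUCT with a transposition table.

Our main contribution is a counterexample that is stable under perturbation. We start from the attack of Jun, Li, Ma and Zhu [7], and borrow their names for the two parties. Their attacker Alice lowers the reward of an arm whenever the learner Bob pulls it. Bob then pulls that arm only to explore, so a budget proportional to his exploration keeps the arm suppressed forever.

A search graph already contains such a budget. Every position occasionally plays bad moves in order to explore. If one parent visits a position often and another visits it rarely, these bad moves can make up most of what the second parent sees. The shared position is then Alice, and the rare visitor is Bob.

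The difficulty is timing. Our Alice is an ordinary PUCT position. She cannot observe Bob, and only a vanishing fraction of her plays are bad. We show that she can nevertheless be *about to play badly* for almost all of the time. Her frequent visitor withdraws after each bad return, which leaves her waiting in the middle of a sequence of bad moves.

The resulting error is permanent. Neither more simulations nor an exact evaluator removes it, and no exploration constant is safe on all graphs. The same search without the table converges almost surely on the same game.

Section 2 defines the algorithm and gives two baselines. Section 3 presents the construction and its analysis. Sections 4 and 5 discuss related work and open questions. Proofs of the lemmas are in the supplementary material.

## 2 Preliminaries

A game is a finite acyclic graph of decision, chance and terminal positions. Terminal positions have payoffs in $[0,1]$, and there are no other rewards. One maximizing player suffices for our purposes, so our games are also finite-horizon Markov decision processes.

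For a decision position $u$, let $N(u,a)$ be the number of plays of move $a$, and let $N(u)=\sum_aN(u,a)$. Let $Q(u,a)$ be the average return of those plays, or a fixed default $q_0\in[0,1]$ if there were none. The prior $P(u,\cdot)$ is uniform, and the evaluator $\hat V$ is any function with values in $[0,1]$.

**Algorithm 1: one simulation of PUCT with a transposition table**

1. Start at the root, which is in the table from the outset.
2. At a chance position, draw a successor independently of the past.
3. At a decision position $u$ in the table, play the first listed move that maximizes
$$Q(u,a)+c\,P(u,a)\frac{\sqrt{N(u)}}{1+N(u,a)}.$$
4. At a terminal position, stop and return its payoff. At a decision position $u$ outside the table, insert it, stop and return $\hat V(u)$.
5. Add the return to the statistics of every move played in this simulation.

A *fork* is a decision position with $m$ *safe* moves to a terminal position of payoff $v$, followed in the list by one *open* move. For a fork we write:

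- $N$ for the total count, and $\nu$ for the least count of a safe move;
- $n$ and $Q$ for the count and average of the open move;
- $D=n(v-Q)$ for the *debt* of the open move.

The fork is *active* if it would play the open move at its next visit.

**Lemma 1.** *Consider a decision position with $m+1$ moves. Let $\kappa=c/(m+1)$ and $N_*=\lceil4/\kappa^2\rceil+m+2$.*

*(a) Every move has been tried once $N\ge N_*$. The least count tends to infinity with $N$, at a rate depending only on $c$ and $m$.*

*If the position is a fork, the following also hold.*

*(b) When $n\ge1$, the fork is active if and only if*
$$D+(v-Q)<\theta:=\kappa\sqrt N\Big(1-\frac{1+n}{1+\nu}\Big).\tag{1}$$

*(c) At all times, $D\le\kappa\sqrt N+2$.*

*(d) If $N\ge4N_*$ and $n\le N/2$, then $1+\nu\ge N/(4m)$. If the fork is also inactive, then $D\ge\kappa\sqrt N-1-4c(1+n)/\sqrt N$.*

**Search without a table.** Our first baseline is folklore.

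**Proposition 1.** *If every path keeps its own statistics, the average return converges almost surely to the value of the game, and suboptimal root moves receive a vanishing fraction of the simulations.*

**An external attacker.** Suppose that someone holds the average of an open move at or below $v-\epsilon$, as in [7]. Lemma 1(c) gives $n=O(\sqrt N)$, so only $O(\sqrt N)$ returns need to be altered. A PUCT position spends the same order of plays on its own bad moves. This suggests the following question.

> Can the exploration of one position sustain a permanent attack on another, without any exact tuning of the payoffs?

The next section shows that it can.

## 3 Alice's Attack on PUCT Bob

The game has five terminal positions, which we identify with their payoffs $y_1<\dots<y_5$. Its graph depends on two integers $K$ and $M$.

| Position | Moves, in listed order |
|---|---|
| Root | one safe move to $y_4$; an open move to the coin |
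| Coin (chance) | to $F$ with probability $p$, otherwise to $G$ |
| Feeder $F$ | $K$ safe moves to $y_5$; an open move to $A$ |
| Gate $G$ | $K$ safe moves to $y_3$; an open move to the die |
| Die (chance) | to $B_i$ with probability $\pi_i$, for $i=1,\dots,K$ |
| Bob $B_i$ | $M$ safe moves to $y_2$; an open move to $A$ |
| Alice $A$ | one move to $y_5$; $K$ moves to $y_1$ |

Every nonterminal position has value $y_5$, and the open move is the unique optimal move at the root. Inserting chance positions with a single successor removes parallel edges and gives every position a unique depth, without changing the search.

We call the parameters *$\epsilon$-admissible* if
$$y_{i+1}-y_i>\epsilon\quad(i=1,\dots,4),\qquad \frac\epsilon2<p<\epsilon,\qquad \frac1{2K}<\pi_i<\frac2K\quad(i=1,\dots,K).$$
These conditions define an open subset of all payoffs and chance probabilities on the graph.

**Theorem 1.** *Let $c>0$, $\epsilon\in(0,1/4)$ and $\delta\in(0,1)$. There are $K$ and $M$ such that, for every $\epsilon$-admissible choice of parameters, every $q_0$ and every $\hat V$, the following statements hold with probability at least $1-\delta$.*

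1. *The optimal root move is played $O(\sqrt T)$ times in the first $T$ simulations.*
2. *Its average converges to $py_5+(1-p)y_3$, which is less than $y_4$.*
3. *The average return converges to $y_4$, although the game has value $y_5$.*

Thus recommending the most visited move and recommending the move with the best average both fail. Taking $\epsilon$ small, $y_4$ near $3\epsilon$ and $y_5$ near $1$ makes the loss almost maximal.

**Corollary 1.** *For every $c>0$ and $\eta\in(0,1)$ there is a graph with a nonempty open set of payoffs and chance probabilities on which the following holds. With probability at least $1-\eta$, every recommendation from some simulation onward loses more than $1-\eta$. This is true even when $\hat V$ is the exact value function.*

Informally, the construction has three parts.

- **The feeder keeps Alice ready.** Alice plays her $K$ bad moves in consecutive visits. Each one makes the feeder pause, so she spends all but an $O(1/K)$ fraction of the time waiting to play another.
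- **The gate slows the Bobs down.** It normally lets only a bounded number of simulations through while Alice is playing well.
- **The die contains accidents.** When a Bob does receive $y_5$, the gate may try again at once. It usually reaches a different Bob, who returns $y_2$.

### Setting up the proof

Throughout, $C$ denotes constants depending only on $c$ and $\epsilon$, and $C'$ denotes constants that may also depend on $K$. We first choose $K\ge6$ large in terms of $c$ and $\epsilon$. We then choose $M$, a multiple of 4, large in terms of $c,\epsilon,\delta,K$. From now on, $\kappa=c/(K+1)$ and $\kappa_B=c/(M+1)$.

Alice *attacks* when she plays a move to $y_1$, and she is *armed* if her next play is an attack. Her plays depend only on $N(A)$. A *quiet run* is a maximal interval of values of $N(A)$ at which she is unarmed.

**Lemma 2.** *Once $N(A)$ exceeds a threshold depending only on $c,\epsilon,K$:*

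*(a) distinct quiet runs are separated by at least $K$ attacks;*

*(b) counts $N<N'$ in one quiet run satisfy $N'-N\le C\sqrt{N'}/\kappa$;*

*(c) the number of attacks so far is at least $(c/3)\sqrt{N(A)}$.*

*Time* $t$ counts coin tosses, and *round* $k$ is the simulation containing the $k$-th roll of the die. By Lemma 1(a), there are almost surely infinitely many of both. We use the following terms.

- $a_k$ is the number of active Bobs after round $k$.
- $u_k$ is the indicator that Alice is unarmed at the start of round $k$.
- A *probe* is a round in which a Bob plays his open move. A *leak* is a probe with $u_k=1$.
- $R(j,k)$ and $H(j,k)$ count the probes and leaks in rounds $j+1,\dots,k$.
- $D_k$ is the gate's debt after round $k$, and $D_k^*=\max_{0\le j\le k}D_j$.

Put $L_k=\lfloor\sqrt k\rfloor$ and $\lambda_k=\lceil\log^2k\rceil$. A Bob who probes rarely can be active only at a few predictable counts.

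**Lemma 3.** *For each $k>M$ and each $i$, there is a set $\mathcal N_i(k)$ of at most $C\lambda_k^3$ integers, determined by the history through round $k-L_k$, with the following property. Suppose that during rounds $k-L_k+1,\dots,k$, Bob $B_i$ probes at most $\lambda_k$ times and always satisfies $n\le\max(\nu,\lambda_k)$. If he is active after round $k$, then $N(B_i)\in\mathcal N_i(k)$.*

Let $E$ be the event that the following four conditions hold.

**(E1)** For every $t\ge M/4$, each block of at least $\sqrt t$ consecutive tosses ending at $t$ sends a fraction at least $\epsilon/4$ to each of $F$ and $G$.

**(E2)** For every $k\ge M/4$, each Bob is reached at least $1+k/(3K)$ times in the first $k$ rounds.

**(E3)** For all $k>M$ and $0\le j<k$,
$$H(j,k)\le\frac4K\sum_{l=j+1}^ku_la_{l-1}+3\log k,\qquad \sum_{l=j+1}^ka_{l-1}\le K\big(4R(j,k)+12\log k\big).$$

**(E4)** For every $k>M$, there are at most four $i$ for which the number of arrivals at $B_i$ in the first $k$ rounds, minus one, lies in $\mathcal N_i(k)$.

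**Lemma 4.** *For $M$ large, $\mathbb P(E)\ge1-\delta$.*

The next lemma is the core of the attack. Call round $k$ *spaced* if $D^*_{k-1}\ge D^*_{k-2}+\epsilon$.

**Lemma 5.** *Assume $E$. Let $k>M$, and suppose that $D_j\ge\epsilon j/2-2K$ for all $j<k$. Then every interval of rounds $J\subseteq(M/2,k]$ contains at most $C(1+|J|/K)$ spaced rounds in which Alice is unarmed.*

Call an index $j\ge M/2$ *clean* if $a_j=0$ and $D_j=D_j^*$. Starting from a clean index, most probes are attacked.

**Lemma 6.** *In addition to the assumptions of Lemma 5, suppose that $a_l\le4$ for all $l<k$. Then for every clean $j<k$, the sum of the Bobs' debts increases during rounds $j+1,\dots,k$ by at least*
$$\frac\epsilon2R(j,k)-C\log k.$$

### Proof of Theorem 1

Assume $E$. We prove by induction that every $k\ge M/2$ satisfies:

(i) $a_k\le4$;

(ii) $D_k\ge\epsilon k/2-2K$;

(iii) there is a clean index in $[k-L_k,k]$.

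A Bob becomes active only after trying all $M$ safe moves, so $a_k=0$ for all $k\le M$. By (E1) and Lemma 1(a), Alice is in the table before the first probe. Every round therefore raises the gate's debt by at least $\epsilon$, except for leaks and the $K$ first arrivals at the Bobs. Each exception lowers it by at most 1. Hence, for all $k$,
$$D_k\ge\epsilon k-2K-2H(0,k).\tag{2}$$

*Base case.* For $k\le M$ there are no probes, so (i) and (ii) hold. By (E2), all first arrivals occur by round $M/4$. The deficit $D^*-D$ is then at most $K$, and it vanishes by round $M/2$. Every index in $[M/2,M]$ is therefore clean.

*Inductive step.* Let $k>M$. Lemma 6 with $j=M/2$, together with Lemma 1(c) for each Bob, gives
$$R(0,k)\le C'(\kappa_B\sqrt k+\log k).\tag{3}$$
For $M$ large this is at most $\epsilon k/4$, so (2) proves (ii).

By (iii) at $k-L_k$, there is a clean $j\in[k-2L_k,k-L_k]$. Fix a Bob and consider his statistics after any round in $[j,k]$. By (E2) we have $N\ge k/(6K)$, and (3) bounds $n$. Let $N_*$ be as in Lemma 1 with $m=M$. There are two cases.

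- Suppose $N<4N_*$. Then $\kappa_B\sqrt N\le C$, so $\kappa_B\sqrt k\le C'$ and $n\le C'\log k\le\lambda_k$. Also, $D\ge-n\ge\kappa_B\sqrt N-C'\log k$.
- Suppose $N\ge4N_*$. Then $\sqrt k\ge\sqrt N\ge4M/c$, and $n\le N/2$ by (3). Lemma 1(d) gives $1+\nu\ge\sqrt k/(6cK)$. By (3), this exceeds $1+n$ for $M$ large. If Bob is inactive, Lemma 1(d) also gives $D\ge\kappa_B\sqrt N-C'$.

In both cases $n\le\max(\nu,\lambda_k)$. Since $j$ is clean, every Bob has $D\ge\kappa_B\sqrt N-C'\log k$ after round $j$.

Between rounds $j$ and $k$, the quantity $\kappa_B\sqrt N$ grows by at most $C'$, because $k-j\le2\sqrt k$ and $N\ge k/(6K)$. By Lemma 1(c), each Bob's debt grows by at most $C'\log k$. Lemma 6 now yields
$$R(j,k)\le C'\log k\le\lambda_k.\tag{4}$$
Lemma 3 therefore applies to every Bob, and (E4) proves (i).

By (E3) and (4), at most $C'\log k$ indices $l\in[j,k-1]$ have $a_l>0$. The deficit $D_l^*-D_l$ is zero at $j$. It grows by at most 1 at a leak, and otherwise falls by at least $\epsilon$ or reaches zero. By (4), it is positive at no more than $C'\log k$ of these indices. For $M$ large, fewer than $L_k$ indices in $[j,k-1]$ thus fail to be clean. This proves (iii) and completes the induction.

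*Conclusion.* By (ii) and Lemma 1(c), the gate's debt at time $t$ lies in $[-2K,\kappa\sqrt t+2]$. The feeder's debt lies in $[-1,\kappa\sqrt t+2]$, since only the return $\hat V(A)$ can exceed $y_5$. The first $t$ returns through the coin therefore sum to
$$y_5N(F)+y_3N(G)+O(\sqrt t).$$
By the strong law of large numbers, almost surely on $E$ their average tends to
$$py_5+(1-p)y_3<y_3+\epsilon<y_4.$$
So the root's debt grows linearly in $t$. Lemma 1(c) at the root gives $t=O(\sqrt T)$, and every other simulation returns $y_4$. Lemma 4 completes the proof. ∎

## 4 Related Work

Jun et al. [7] show that an outside attacker can control $\epsilon$-greedy and UCB at logarithmic cost. We take from them the principle that suppressing an arm costs only as much as the learner explores it. Their attacker sees each pull and chooses her response. Here the search itself must produce both the bad returns and their timing. The timing effect is a form of the inspection paradox from renewal theory. The balance between debt and bonus in Lemma 1 is related to the description of PUCT visit counts by Grill et al. [6].

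Coquelin and Munos [2] and Orseau and Munos [9] prove that tree search can take an enormous time to find the best move. The latter work covers AlphaZero's rule. On their trees the search eventually recovers, whereas the error in Theorem 1 is permanent.

Dong, Wang and Ross [5] study shared statistics with a logarithmic bonus. They state almost sure convergence for all finite-horizon problems, and conjecture failure for some problems with episodes of random length. Their induction assumes that the returns collected from a state through one particular move have the same limiting average as all returns from that state. That step makes no use of the logarithmic form of the bonus, and our construction shows that it fails for PUCT. Theorem 1 makes no claim about their algorithm.

Childs, Brodeur and Kocsis [1] and Saffidine, Cazenave and Méhat [11] compare ways of using transpositions. The latter point out failures of schemes that update moves outside the simulated path. Czech, Korus and Kersting [3] add a correction to AlphaZero for disagreements between a move's average and its successor's value. Tran et al. [4] prove convergence of a graph search with power-mean backups. Our result shows that the unmodified PUCT algorithm admits no such guarantee.

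## 5 Conclusions and Future Work

PUCT with a transposition table is inconsistent for every exploration constant. The failure can be nearly certain and nearly maximal, and it occupies an open set of payoffs and chance probabilities.

Several questions remain.

- **Other games.** Our graph uses chance positions and very large branching factors. We have not obtained a stable example among deterministic two-player games.
- **Other perturbations.** Several moves share a terminal position, and Alice's bad moves have equal priors. The theorem does not cover unequal priors or separate rewards on individual moves.
- **Other rules.** We assumed a constant $c$ and a fixed tie-breaking order. Random tie-breaking, and the slowly growing exploration coefficient used in later systems, need further analysis.

# Supplementary Material

## A Details on the baselines

**Proof of Lemma 1.** Here $\kappa=c/(m+1)$. We call the quantity maximized in Algorithm 1 the *score* of a move.

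(a) If $\kappa\sqrt N>2$, an untried move has score at least $\kappa\sqrt N$, and a tried move has score at most $1+\kappa\sqrt N/2$. Untried moves then take priority, which proves the first claim.

Some move has count at least $N/(m+1)$. Just before its last play, its score was at most $1+c$, and the total count was at least $N/(m+1)-1$. Every move $a$ therefore satisfies
$$1+N(u,a)\ge\frac{\kappa\sqrt{N/(m+1)-1}}{1+c}.$$

(b) Untried moves tie with one another, so the open move is tried last. When $n\ge1$, the best safe score is thus $v+\kappa\sqrt N/(1+\nu)$. Comparing it with the open score and multiplying by $1+n$ gives (1).

(c) Before an open play, either $n=0$ or (1) holds. In both cases $D\le\kappa\sqrt N+1$. The play adds at most 1, and safe plays leave $D$ unchanged.

(d) At least $N/4$ safe plays were made after the count reached $N_*$. Each went to a least played safe move, so no safe move received more than $1+\nu$ of them. This gives $1+\nu\ge N/(4m)$. The last claim follows from the negation of (1) and $\kappa m\le c$. ∎

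We will also use the following *balance* property. After the total count reaches $N_*$, moves leading to the same terminal position are played in order of least count. Their counts therefore differ by at most one as soon as the least of them exceeds $N_*$.

**Proof of Proposition 1.** We show by induction from the leaves that the average return from each position converges to its value. At a chance position, this follows from the strong law.

At a decision position, every move is played infinitely often by Lemma 1(a). In a tree, the returns of a move are exactly the returns from its successor, so its average converges to the successor's value. A suboptimal move is eventually played only when its bonus exceeds half its gap. It therefore receives $O(\sqrt N)$ plays. ∎

## B Details on Alice's timing

**Proof of Lemma 2.** Put $\Gamma=y_5-y_1\in(4\epsilon,1]$ and $N=N(A)$. Let $g$ be the count of Alice's good move, and let $j$ be the least count of a bad move. Once all moves have been tried, she is armed if and only if
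$$\kappa\sqrt N\Big(\frac1{1+j}-\frac1{1+g}\Big)>\Gamma.\tag{5}$$
This condition persists when $N$ increases with $j$ and $g$ fixed. By balance, her attacks eventually come in uninterrupted sweeps through all $K$ bad moves. This proves (a).

For large $N$, applying (5) to the latest completed sweep gives $\Gamma j<\kappa\sqrt N$. Hence she has made at most $C'\sqrt N$ attacks, and $g\ge N/2$. If she is unarmed, the negation of (5) gives
$$\Gamma j<\kappa\sqrt N\le\Gamma(j+1)+\frac{\kappa\sqrt N(j+1)}{1+g}\le\Gamma j+C.\tag{6}$$
Within a quiet run $j$ is constant, so $\sqrt{N'}-\sqrt N\le C/\kappa$. This proves (b).

At an unarmed count, (6) shows that the number of attacks is at least $Kj\ge(c/2)\sqrt N-C'$. Every large count $N$ is within $C'\sqrt N$ of an earlier or equal unarmed count. The same lower bound thus holds for all large $N$ with a larger $C'$, which proves (c). ∎

**Proof of Lemma 5.** We consider times from $M/4$ up to the start of round $k$. For two such times $t\le t'$, write $\Delta$ for the increment between them. Let $\phi_F=\kappa\sqrt{N(F)}$ and $\phi_G=\kappa\sqrt{N(G)}$.

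*Step 1: the two clocks are comparable.* By (E1), both $N(F)$ and $N(G)$ are at least $\epsilon t/5$ at time $t$. Both $\Delta\phi_F$ and $\Delta\phi_G$ are therefore at most $C\kappa(t'-t)/\sqrt{t'}$. If $t'-t\ge\sqrt{t'}$, then (E1) also bounds both from below by $\kappa\epsilon(t'-t)/(8\sqrt{t'})$. Since $\kappa\le c$, in all cases
$$\Delta\phi_F\le C(1+\Delta\phi_G),\qquad \Delta\phi_G\le C(1+\Delta\phi_F).\tag{7}$$

*Step 2: the gate follows its largest debt.* Let $j<k$ be the number of completed rounds at time $t$. The hypothesis and Lemma 1(c) give $\epsilon j/2\le\kappa\sqrt t+2+2K$. For $M$ large, this implies
$$j\le C\kappa\sqrt t.\tag{8}$$
Just before its latest safe play the gate was inactive, and that was at most $j+1$ visits ago. By (8) and Lemma 1(d), $\phi_G$ exceeded the debt at that moment by at most $C$. Since then it has grown by at most $\kappa(j+1)/\sqrt{N(G)}\le C$. Combining this with Lemma 1(c), we obtain
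$$|\phi_G-D_j^*|\le C.\tag{9}$$

*Step 3: the feeder seldom visits Alice.* By Lemma 1(a) at $F$, the count $N(A)$ is beyond the threshold of Lemma 2 when $M$ is large. Lemma 1(c) shows that at most $(\kappa\sqrt t+3)/\Gamma$ attacks were delivered to the feeder. At most $j$ were delivered to the Bobs. By (8) and Lemma 2(c),
$$\sqrt{N(A)}\le C\kappa\sqrt t.\tag{10}$$
From here through Step 4, let $N,n,\nu,D,\theta$ refer to the feeder. Since $n\le N(A)+1$, we have $n\le CN/K^2$. Choose $K$ large enough that $n\le N/(16K)$.

*Step 4: the feeder's debt follows a smooth function.* On the region $0\le n\le N/(8K)$, define
$$\Theta(N,n)=\kappa\sqrt N\Big(1-\frac{Kn}{N-n}\Big).$$
Differentiation gives
$$\frac{\kappa}{2\sqrt N}\le\partial_N\Theta\le\frac{\kappa}{\sqrt N},\qquad \frac{\kappa K}{\sqrt N}\le-\partial_n\Theta\le\frac{2c}{\sqrt N}.\tag{11}$$
By balance, $\nu=\lfloor(N-n)/K\rfloor$, and hence $|\theta-\Theta|\le2c/\sqrt N\le1$. We claim that
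$$|D-\Theta(N,n)|\le C.\tag{12}$$

For the upper bound, apply (1) just before the latest open play. Its right side was then at most $\kappa\sqrt N(1-n/(1+\nu))$, evaluated at the current counts. This is at most $\theta+1$ by Lemma 1(d). Thus $D\le\theta+3$.

For the lower bound, go back to just before the latest safe play. The total count was then at least $N/2$, so (11) applies from that moment onward. The feeder was inactive, which gives $D\ge\Theta-2$ at that moment. The safe play raised $\Theta$ by at most 1. The later plays were all open and did not raise $\Theta$, because $\partial_N\Theta+\partial_n\Theta\le0$. They did not lower $D$, because they returned $y_1$ or $y_5$. This proves (12).

Now integrate (11), first in $N$ and then in $n$. With (12), this gives
$$\Delta D\le2\Delta\phi_F+C,\qquad \Delta\phi_F\le\Delta D+C\frac{\Delta n}{\sqrt{t'}}+C.\tag{13}$$

*Step 5: a quiet run contains few spaced rounds.* Suppose that Alice's counts at $t$ and $t'$ lie in the same quiet run. The feeder's debt does not change between these times. By Lemma 2(b) and (10), the feeder visits Alice at most $C\sqrt{t'}$ times between them.

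Equation (13) gives $\Delta\phi_F\le C$. By (7) and (9), the gate's $D^*$ grows by at most $C$. It grows by at least $\epsilon$ from the start of one spaced round to the start of the next. At most $C$ spaced rounds of $J$ therefore start in any one quiet run.

*Step 6: few quiet runs meet $J$.* Between the first and last rounds of $J$, the gate's $D^*$ grows by at most $|J|$. By (9), (7) and (13), the feeder's debt grows by at most $C(1+|J|)$. Each attack delivered to the feeder adds $\Gamma$ to that debt, and the Bobs receive at most $|J|$ attacks.

Alice thus attacks at most $C(1+|J|)$ times in this period. By Lemma 2(a), at most $C(1+|J|/K)$ quiet runs meet $J$. Step 5 completes the proof. ∎

## C Details on the Bobs

**Proof of Lemma 3.** Let $S$ be Bob's number of safe plays, and write $\lambda=\lambda_k$. His behavior is deterministic until he first becomes active, say at $S=S_0$. After that, $\nu$ is a deterministic nondecreasing function $\nu(S)$.

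Call the pair $(n,Q)$ his *record*. For a fixed record with $n\ge1$, call $S>S_0$ a *switch point* if (1) fails at $S-1$ and holds at $S$. There are two kinds.

- Suppose $\nu(S-1)\ge n$. On this range $\theta$ is nondecreasing in $S$, so the record has at most one such switch point.
- Suppose $\nu(S-1)<n$. Then $\theta$ is negative and decreases while $\nu$ is constant. Hence $\nu$ must increase at $S$.

A probe returns $y_1$, $y_5$ or, at most once, $\hat V(A)$. From Bob's record after round $k-L_k$, at most $2(\lambda+1)^2$ records can thus be reached within $\lambda$ probes. Let $\mathcal S$ consist of:

- the switch points of the first kind for these records;
- the at most $\lambda$ points at which $\nu$ increases from a value below $\lambda$;
- $S_0$, and the value of $S$ after round $k-L_k$.

With $n_0$ denoting his open count after round $k-L_k$, set
$$\mathcal N_i(k)=\{S+n:\ S\in\mathcal S,\ n_0\le n\le n_0+\lambda\}.$$
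This set has at most $C\lambda^3$ elements.

Suppose Bob is active after round $k$, and consider his latest safe play. If it occurred by round $k-L_k$, his current $S$ belongs to $\mathcal S$. Otherwise, he was inactive just before that play and active just after it. His current $S$ is then either $S_0$ or a switch point of the record he had at that moment. For a switch point of the second kind, the hypothesis gives $\nu(S-1)<n\le\lambda$. In every case $S\in\mathcal S$, so $N(B_i)\in\mathcal N_i(k)$. ∎

**Proof of Lemma 4.** We show that each condition fails with probability tending to zero as $M\to\infty$, uniformly over the admissible parameters, $q_0$ and $\hat V$.

By Hoeffding's inequality, (E1) fails with probability at most $\sum_{t\ge M/4}2t\exp(-\epsilon^2\sqrt t/8)$. Similarly, (E2) fails with probability at most $\sum_{k\ge M/4}K\exp(-k/C')$.

For (E3), condition on the history just before the $l$-th roll. The probability $p_l$ of a probe is the sum of $\pi_i$ over the active Bobs. It lies between $a_{l-1}/(2K)$ and $2a_{l-1}/K$. The probability of a leak is $u_lp_l$.

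A Bernoulli variable $X$ with mean $q$ satisfies $\mathbb E e^{X-2q}\le1$ and $\mathbb E e^{q/2-X}\le1$. Apply Markov's inequality to the resulting product supermartingales. Each of the inequalities
$$H(j,k)\le2\sum_{l=j+1}^ku_lp_l+3\log k,\qquad \frac12\sum_{l=j+1}^kp_l\le R(j,k)+3\log k$$
fails with probability at most $k^{-3}$. They imply (E3), which therefore fails with probability at most $\sum_{k>M}2k^{-2}$.

For (E4), fix five Bobs and condition on the history through round $k-L_k$. Their arrivals in the next $L_k$ rounds, together with the total for all other Bobs, form a multinomial vector with six categories. Each category has probability at least $1/(2K)$. By Stirling's formula, every value of this vector has probability at most $C'L_k^{-5/2}$.

By Lemma 3, at most $C\lambda_k^{15}$ values put all five counts in their candidate sets. A union bound over $k$ and the choice of five Bobs shows that (E4) fails with probability at most
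$$\sum_{k>M}C'k^{-5/4}\log^{30}k,$$
which is the tail of a convergent series. ∎

**Proof of Lemma 6.** Write $R=R(j,k)$ and $H=H(j,k)$. All sums below are over $l=j+1,\dots,k$.

We first count the rounds that are not spaced. Round $l+1$ is spaced unless round $l$ is a leak or begins with a positive deficit $D^*-D$. The deficit is zero after round $j$. It rises by at most 1 at a leak, and otherwise falls by at least $\epsilon$ or reaches zero. Hence at most $1+(2+1/\epsilon)H$ rounds in $(j,k]$ are not spaced. Each contributes at most 4 to $\sum u_la_{l-1}$.

For each Bob, divide the rounds of $(j,k]$ at whose start he is active into maximal intervals. Each interval ends with one of his probes or at round $k$. There are thus at most $R+K$ intervals in all, and their total length is $\sum a_{l-1}$. Applying Lemma 5 to each interval gives
$$\sum u_la_{l-1}\le C(R+K)+\frac CK\sum a_{l-1}+C(1+H).$$
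Substitute this into the first inequality of (E3), and then use the second inequality and $H\le R$. We obtain
$$H\le\frac CKR+C\log k.$$
Since $C$ does not depend on $K$, we may choose $K$ so that $C/K\le\epsilon/4$.

An attacked probe adds $y_2-y_1>\epsilon$ to a Bob's debt, and a leak removes at most 1. The sum of the Bobs' debts therefore increases by at least
$$\epsilon(R-H)-H\ \ge\ \epsilon R-2H\ \ge\ \frac\epsilon2R-C\log k.\qquad∎$$
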